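# Root-$m$ Inference for Sparse Group Network Hawkes Processes from a Bounded Observation Window

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the group network Hawkes process of Fang et al. (2024) when the number of nodes $m$ grows and the observation length $T$ does not. Existing inference for this model needs $T$ to grow with $m$, so that every node can be classified. We show that this is unnecessary on sparse networks. We assume a stable process with truncated exponential kernels, separated groups, no node with influence of order $m$, and order $m$ edges in bounded-degree neighborhoods between each pair of groups. The memberships are otherwise arbitrary.

A fixed number of periods then suffices to select the number of groups consistently, to estimate all momentum and network parameters at rate $m^{-1/2}$ with asymptotically valid confidence sets, and to estimate the background intensities at the usual pointwise nonparametric rate. If all degrees are bounded and $T\to\infty$, however slowly, with $T=o(m)$, the estimator attains the efficient variance of an oracle that knows the memberships. The main tool is an exact conditional independence property of events that occur while a node's neighbors are silent. Two lower bounds mark the limits of these results. On regular networks the rate $(mT)^{-1/2}$ requires bounded degree, and with scarce events the average long-run influence can be polynomially harder to estimate than the parameters.

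## 1. INTRODUCTION

Event data from large networks are often wide and short. The Sina Weibo data analyzed by Fang et al. (2024), for example, follow 2,038 users from January 1 to January 15, 2014. To pool information across users who individually post little, those authors introduced the group network Hawkes process (GNHP). Each node belongs to one of $G$ latent groups. The groups determine the node's periodic background intensity, its self-excitation, and its response to the nodes it follows.

The theory of the GNHP, however, requires every node to supply a large amount of data. Consistency of the maximum likelihood estimator is proved when $T\gg\log m$. Asymptotic normality is obtained by first classifying all $m$ nodes correctly, and for backgrounds of smoothness $\nu$ its conditions imply $T\gg m^{1/(2\nu-1)}$. This leaves open the question that motivates the model: can many nodes compensate for a short record?

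There are two obstacles. First, classification errors persist when each node has few events, and such errors generally bias a classification likelihood (Bryant and Williamson, 1978). Second, the nodes are not a sample from a finite mixture. The intensity of a node depends on the unknown groups of its neighbors, and its own events return to it through the cycles of the network. Its marginal law therefore depends on memberships arbitrarily far away.

We overcome both obstacles by using *isolated episodes*, in which one node is active while all its neighbors are silent. Given all other data, the event times in these episodes are exactly independent, and their laws depend only on the groups of the active nodes (Theorem 1). The interacting system thus contains an ordinary latent class model. From it we construct signed weights that replace the unknown membership indicators. Under the assumptions summarized in the abstract, we obtain the following results.

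1. With $T$ fixed, $G$ is selected consistently and all momentum and network parameters have $\sqrt m$-consistent, asymptotically normal estimators (Theorem 2). Ten periods suffice when the momentum decay rates are distinct, whatever the value of $G$.
2. On bounded-degree networks, oracle efficiency holds whenever $T\to\infty$ with $T=o(m)$, for instance with $T=\log\log m$ (Theorem 3).
3. On $d$-regular networks, the network effects cannot be estimated faster than $\min\{1,\sqrt{d/(mT)}\}$ in the minimax sense. For any fixed $T$ and $a\in(0,1/2)$, there are also sparse models in which the average influence cannot be estimated at rate $m^{-a}$ (Theorem 4).

Section 2 describes the model and its isolated episodes and reviews related work. Section 3 constructs the estimator, and Section 4 states its properties. Section 5 discusses limitations. Complete proofs appear in the supplement that follows.

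## 2. ISOLATED EPISODES OF THE GNHP

### 2.1 Background on the GNHP Model

The network is known. Write $a_{ij}=1$ if node $i$ follows node $j\neq i$, and $a_{ij}=0$ otherwise. Let $\mathcal N_i=\{j:a_{ij}=1\}$, $d_i=|\mathcal N_i|$ and $W=(w_{ij})$ with $w_{ij}=a_{ij}/\max(d_i,1)$. The memberships $g_1,\dots,g_m\in[G]$ are unknown constants, which may be related to the network in any way. The counting process $N_i$ of node $i$ has intensity

$$\lambda_i(t)=\mu_{g_i}(t)+\sum_j\int_{[t-b,t)}h_{ij}(t-s)\,dN_j(s),\qquad t>0, \tag{1}$$

where

$$h_{ii}=\beta_{g_i}f(\cdot;\eta_{g_i}),\qquad h_{ij}=w_{ij}\phi_{g_ig_j}f(\cdot;\gamma_{g_i})\ \ (j\ne i),\qquad f(u;\gamma)=\frac{\gamma e^{-\gamma u}}{1-e^{-\gamma b}}1(0<u\le b).$$

Put $\alpha_g=(\beta_g,\eta_g,\gamma_g,\phi_{g1},\dots,\phi_{gG})^\top$ and $B=(\int h_{ij})_{i,j}$. We observe all events in $(0,T]$.

**Assumption 1.** Every row sum of $B$ is at most $c_B<1$.

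**Assumption 2.** Each $\mu_g$ has period $\omega>b$, is Hölder of order $\nu>0$, and takes values in $[1/R,R]$. Each $\alpha_g$ lies in the interior of $\Theta=[1/R,R]^3\times[-R,R]^G$, with $\phi_{gg'}\ge0$ and $\max_{g'}\phi_{gg'}>0$. The constants $b,\omega,\nu,R$ and a bound $\bar G\ge\max(G,2)$ are known.

The condition $\omega>b$ can always be met by taking a multiple of the period. For $t\le0$, the background of each node may be any unknown deterministic function with values in $[0,R]$. This covers both an empty initial history and a process in its periodic steady state.

The process is a superposition of independent families, each descending from one background event (Hawkes and Oakes, 1974). A family started at node $j$ has mean size $\kappa_j=\sum_i[(I-B)^{-1}]_{ij}$. This is the node-to-network influence of Fang et al. (2024).

**Notations.** Let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$, and let $\partial i=\{j:a_{ij}+a_{ji}>0\}$ be the set of neighbors of $i$ in either direction. The history up to time $t$ is $\mathcal H_t$, and $dM_i=dN_i-\lambda_i\,dt$. A dot denotes a derivative in $\alpha$. The letters $c$ and $C$ denote positive constants that do not depend on $m$.

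### 2.2 Conditional Independence of Isolated Episodes

Fix an integer $n\ge1$ and a multiple $L$ of $\omega$. For $r=1,\dots,K$, where $KL+b\le T$, define the $r$th slot and its padded version by

$$J_r=((r-1)L+b,\ rL],\qquad J_r^+=((r-1)L,\ rL+b].$$

Node $i$ has an *episode* in slot $r$ if

$$N_i(J_r)=N_i(J_r^+)=n\quad\text{and}\quad N_j(J_r^+)=0\ \text{ for all }j\in\partial i.$$

Let $\tau_{ir}$ be the vector of its $n$ ordered event times, minus $(r-1)L$. Let $\mathcal S$ be the $\sigma$-field generated by the list of episodes $(i,r)$ and by all events up to time $T$ that belong to no episode. Finally, let $Q_g$ be the law on $\{b<t_1<\dots<t_n\le L\}$ with density proportional to

$$\ell_g(t_1,\dots,t_n)=\prod_{l=1}^n\Big\{\mu_g(t_l)+\beta_g\sum_{l'<l}f(t_l-t_{l'};\eta_g)\Big\}.$$

**Theorem 1.** *Under Assumptions 1–2, for every network and every membership vector, the vectors $\tau_{ir}$ are conditionally independent given $\mathcal S$, and $\tau_{ir}$ has conditional law $Q_{g_i}$.*

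The proof is in Section A. Whether an episode occurs depends on the whole network, but the times within it do not. Moreover, $\mathcal S$ contains all data after the last slot. An episode is therefore a measurement of $g_i$ whose error is independent of those later data.

**Assumption 3.** The pairs $(\eta_g,\ \mu_g(\cdot)/\beta_g)$, $g\in[G]$, are distinct.

**Proposition 1.** *Under Assumption 2, the laws $Q_1,\dots,Q_G$ are linearly independent if either*

*(a) the $\eta_g$ are distinct and $(L,n)=(2\omega,2)$; or*

*(b) Assumption 3 holds and $(L,n)=(3(\bar G-1)\omega,\ 2(\bar G-1))$.*

From now on, $(L,n)$ is chosen as in Proposition 1. The $\eta_g$ are distinct in both the simulations and the Weibo fit of Fang et al. (2024).

### 2.3 Comparisons with Existing Literature

The closest work is Fang et al. (2024). Their theory allows growing degrees and a growing range $b$, and their separation condition is somewhat weaker than Assumption 3. It requires $T$ to grow with $m$, and it assumes curvature of the expected log-likelihood, whereas we derive the curvature that we need. Oracle results for grouped panels and network autoregressions likewise rest on recovering the memberships (Bonhomme and Manresa, 2015; Zhu et al., 2025; Andreou et al., 2026). Linkerhägner et al. (2026) and Mossel and Sridhar (2026) address a different task, recovering an unknown Hawkes network, with windows that grow logarithmically or polylogarithmically in $m$.

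A second line of work treats short records from *independent* units. It includes mixtures of Markov models (Kasahara and Shimotsu, 2009) and of Hawkes processes (Xu and Zha, 2017). Even for independent units, unrestricted feedback can leave no informative moment condition that is robust to heterogeneity (Chamberlain, 2022; Bonhomme et al., 2025). We know of no earlier fixed-$T$ estimation theory for one interacting Hawkes network with latent groups.

Several of our ingredients have classical sources. Theorem 1 is in the spirit of conditional likelihood (Andersen, 1970) and the coding method of Besag (1974). Bresler et al. (2018) use local patterns of updates to learn a graph from its dynamics. Our spectral step is the standard three-view method (Hu, 2008; Allman et al., 2009; Anandkumar et al., 2012). Signed corrections for misclassification go back to Bolck et al. (2004), and centering to remove a background comes from additive hazard regression (Lin and Ying, 1994; McKeague and Sasieni, 1994). Our contribution is the exact reduction that makes these tools valid under network feedback, together with the resulting theory.

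## 3. MODEL ESTIMATION

Fix an integer $D$. Call node $i$ *light* if $|\partial j|\le D$ for every $j\in\{i\}\cup\partial i$. Only light nodes contribute terms to the estimator. Any quantity that is undefined for a given sample may be set arbitrarily.

### 3.1 Selection of Number of Groups

Choose $\zeta=(\zeta_1,\dots,\zeta_{\bar G})\in(\mathbb R^n)^{\bar G}$, for example at random from a density, and set

$$\varphi(\tau)=\big(1,e^{\zeta_1^\top\tau},\dots,e^{\zeta_{\bar G}^\top\tau}\big)^\top,\qquad q_g=\int\varphi\,dQ_g.$$

Let $\mathcal T$ be the set of light nodes that have episodes in all of slots 1, 2 and 3. Form

$$\hat\Gamma_0=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\varphi(\tau_{i1})\varphi(\tau_{i2})^\top,\qquad \hat\Gamma_1=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}e^{\zeta_1^\top\tau_{i3}}\varphi(\tau_{i1})\varphi(\tau_{i2})^\top .$$

Let $\hat G$ be the number of singular values of $\hat\Gamma_0$ above $m^{-1/4}$. Let $\hat\Gamma_0^+$ be the pseudoinverse of its best approximation of rank $\hat G$. For $g\le\hat G$, let $\hat v_g^\top$ be the first row of the spectral projector of $\hat\Gamma_1\hat\Gamma_0^+$ for its $g$th largest eigenvalue. We will see that $\hat v_g^\top q_{g'}\approx1(g=g')$. The remaining steps use $\hat G$ in place of $G$.

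### 3.2 Signed Memberships

We use two designs.

- **Short design** ($T\ge5L$ fixed). Take $K=4$ and $k=2$. The *eligible* episodes are those of light nodes outside $\mathcal T$.
- **Long design** ($T\to\infty$). Take $K=\lfloor T^{3/4}\rfloor$ and $k=2\lceil T^{2/3}\rceil$. The eligible episodes are those of light nodes in slots $6,\dots,K$. The short design, applied to $(0,5L]$, supplies pilot estimates $\tilde\alpha_g$ and $\tilde\mu_g$.

A node $j$ is *tagged* if it has at least $k$ eligible episodes. Split its first $k$ into two halves, and let $\bar\varphi_j^{(1)}$ and $\bar\varphi_j^{(2)}$ be the averages of $\varphi$ over them. Its signed membership in group $g$ is

$$z_j(g)=\big(\hat v_g^\top\bar\varphi_j^{(1)}\big)\big(\hat v_g^\top\bar\varphi_j^{(2)}\big).$$

This number may be negative. Because it has two factors, its mean for a wrong group is of second order in the error of $\hat v_g$. This is a form of Neyman orthogonality.

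### 3.3 Centered Least Squares

Put $t_0=KL+b$ and $T'=T-t_0$. Unless limits are shown, time integrals from now on run over $(t_0,T]$.

Let $S_i(t)$ consist of $i$ and those $j\in\mathcal N_i$ that have an event in $[t-b,t)$. Only the memberships in $S_i(t)$ enter $\lambda_i(t)$. Let $Y_i(t)$ indicate that all nodes of $S_i(t)$ are tagged.

Fix a group $g$. For each labeling $\sigma\in[G]^{S_i(t)}$ with $\sigma_i=g$, let $x_{i\sigma}(t;\alpha)$ be the sum in (1), computed with these labels and with $\alpha$ in place of $\alpha_g$. Give this labeling the weight

$$Z_{i\sigma}(t)=Y_i(t)\,\varpi_{i\sigma}(t)\prod_{j\in S_i(t)}z_j(\sigma_j).$$

Here $\varpi_{i\sigma}=1$ in the short design, and $\varpi_{i\sigma}=1/\{\tilde\mu_g+\max(x_{i\sigma}(\tilde\alpha_g),0)\}$ in the long design. Sums over $\sigma$ are always taken at each time separately. For an array $F=(F_{i\sigma}(t))$ and a constant $\delta>0$, define

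$$\mathbb A[F](t)=\frac1m\sum_{i,\sigma}Z_{i\sigma}(t)F_{i\sigma}(t),\qquad F^\circ_{i\sigma}=\frac{\mathbb A[1]F_{i\sigma}-\mathbb A[F]}{\mathbb A[1]\vee\delta}.$$

The identity $\mathbb A[F^\circ]=0$ removes the background. Our estimator $\hat\alpha_g$ minimizes over $\Theta$ the criterion

$$\mathcal C_g(\alpha)=\frac1{mT'}\int\sum_{i,\sigma}Z_{i\sigma}\,x^\circ_{i\sigma}(\alpha)\,\{x_{i\sigma}(\alpha)\,dt-2\,dN_i\}. \tag{2}$$

This is a problem in $G+3$ variables, with no search over membership vectors.

To estimate $\mu_g(s)$ in the short design, use periodicity to place $s$ in the interval of length $\omega$ starting at $t_0+(\omega-b)/2$. Let $\rho=m^{-1/(2\nu+1)}$, and let $p_t$ be the vector of powers $\{(t-s)/\rho\}^l$, $0\le l<\lceil\nu\rceil$. Solve

$$\int_{s-\rho}^{s+\rho}\sum_{i,\sigma}Z_{i\sigma}\,p_t\,\big[dN_i-\{\vartheta^\top p_t+x_{i\sigma}(\hat\alpha_g)\}dt\big]=0. \tag{3}$$

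Let $\hat\mu_g(s)$ be the first entry of $\vartheta$, clipped to $[1/R,R]$.

For standard errors in the short design, let $\hat U_i$ stack over $g$ the vectors

$$\hat U_{i,g}=\int\sum_\sigma Z_{i\sigma}\,\dot x^\circ_{i\sigma}(\hat\alpha_g)\,\big[dN_i-\{\hat\mu_g+x_{i\sigma}(\hat\alpha_g)\}dt\big].$$

Write $i\sim i'$ if both nodes are light and $\bar{\mathcal N}_i\cap\bar{\mathcal N}_{i'}\ne\emptyset$. Let $\hat H$ be block diagonal with blocks $\hat H_g=\frac12\nabla^2\mathcal C_g(\hat\alpha_g)$, and put

$$\hat V=\frac1{mT'}\sum_{i\sim i'}\hat U_i\hat U_{i'}^\top,\qquad\hat\Sigma=\hat H^{-1}\hat V\hat H^{-1}.$$

## 4. THEORETICAL PROPERTIES

### 4.1 Technical Assumptions

In Theorems 2 and 3, the group parameters and all constants are fixed as $m\to\infty$. The network, the memberships and the backgrounds before time zero may change with $m$.

**Assumption 4.** For some $c_\pi>0$ and all $g,g'\in[G]$, there are at least $c_\pi m$ pairs of light nodes with $a_{ij}=1$ and $(g_i,g_j)=(g,g')$.

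**Assumption 5.** $\max_j\kappa_j=o(m)$.

Assumption 4 is a sparse counterpart of the balance condition in Fang et al. (2024). It concerns only a positive fraction of the network, and the remainder may be dense or contain hubs. Assumption 5 excludes a node whose single event triggers order $m$ further events on average.

### 4.2 Convergence Rates and Asymptotic Normality When $T$ Is Fixed

Let $\alpha^0$ and $\hat\alpha$ stack the $\alpha_g$ and the $\hat\alpha_g$.

**Theorem 2.** *Suppose Assumptions 1–5 hold. Fix $T\ge5L$ and $\delta>0$, and use the short design. For Lebesgue almost every $\zeta$, after a relabeling of the groups, the following hold as $m\to\infty$.*

*(a) $P(\hat G=G)\to1$.*

*(b) With probability tending to one, the eigenvalues of $\hat\Sigma$ lie in $[c,C]$, and*

$$\sqrt{mT'}\,\hat\Sigma^{-1/2}(\hat\alpha-\alpha^0)\xrightarrow{d}N(0,I).$$

*(c) For every $g$ and $s$, $\hat\mu_g(s)-\mu_g(s)=O_p(m^{-\nu/(2\nu+1)})$.*

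The proof is in Section D. These are the usual rates for $m$ independent subjects with known groups. In case (a) of Proposition 1, the requirement on the window is $T\ge10\omega$, whatever the values of $m$, $G$ and $D$.

### 4.3 Oracle Efficiency When $T\to\infty$

Suppose the memberships are known and the periodic backgrounds are not. The efficient information for $\alpha_g$, divided by $mT$, is the matrix $\mathcal I_g$ defined by

$$y^\top\mathcal I_g\,y=\inf_{e\ \omega\text{-periodic}}\ \frac1{mT}\sum_{i:g_i=g}\int_0^TE\,\frac{\{y^\top\dot\lambda_i(t)-e(t)\}^2}{\lambda_i(t)}\,dt. \tag{4}$$

Restricting $e$ to a spline space gives the Schur complement that determines the oracle covariance in Theorem 5(b) of Fang et al. (2024). Let $\mathcal I$ be block diagonal with blocks $\mathcal I_g$.

**Theorem 3.** *Suppose Assumptions 1–5 hold, $\max_i|\partial i|\le D$, $T\to\infty$ and $T=o(m)$. Use the long design with $0<\delta\le c_\pi(1-c_B)/(DR)$. Then the eigenvalues of $\mathcal I$ eventually lie in $[c,C]$. For almost every $\zeta$, after a relabeling, $\hat H-\mathcal I=o_p(1)$ and*

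$$\sqrt{mT}\,\mathcal I^{1/2}(\hat\alpha-\alpha^0)\xrightarrow{d}N(0,I).$$

The proof is in Section D. No lower bound is placed on the growth of $T$, and any smoothness $\nu>0$ is allowed.

### 4.4 Lower Bounds

Let $\bar\kappa=m^{-1}\sum_j\kappa_j$ be the average influence.

**Theorem 4.** *(a) Let $T\ge b$. Take any network with all $d_i\ge1$ and $\|W\|_{\rm op}\le\Lambda$, and any known memberships. There are two choices of the parameters and of the backgrounds before time zero, satisfying Assumptions 1–3 and 5 with $R=5$ and $c_B=3/4$, such that every estimator satisfies, under one of them,*

$$P\Big[|\hat\phi_{11}-\phi_{11}|\ge c\min\Big\{1,\Big(T\sum_id_i^{-1}\Big)^{-1/2}\Big\}\Big]\ge\frac14 .$$

*Here $c>0$ depends only on $\Lambda$ and $b$.*

*(b) Fix $T>0$ and $a\in(0,1/2)$. There are fixed parameters with $G=2$, and networks with $\max_i|\partial i|\le2$ and empty initial history, such that*

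$$\liminf_{m\to\infty}\ \inf_{\hat\kappa}\ \sup_{g_1,\dots,g_m}P\big(|\hat\kappa-\bar\kappa|\ge m^{-a}\big)\ge\frac12 .$$

*The supremum runs over memberships for which Assumptions 1–5 hold, and $\hat\kappa$ may use the true group parameters.*

The proof is in Section E. If every node follows $d$ nodes and has $d$ followers, then $\Lambda=1$, and part (a) gives the order $\min\{1,\sqrt{d/(mT)}\}$. Some sparsity is thus necessary for the rates of Theorems 2 and 3 in the minimax sense. The effective sample size $T\|W\|_F^2=T\sum_id_i^{-1}$ also appears in upper bounds for network autoregression (Lyu et al., 2026).

Part (b) shows that learning the parameters is different from learning influence. Influence depends on how memberships are arranged along long paths, and a short record with few events can hide that arrangement.

## 5. DISCUSSION

On sparse networks, the parameters of the GNHP can be learned by pooling alone, without classifying any node. Theorem 1 uses only linearity, periodicity and the bounded range of the kernels, so the same reduction is available for other kernel shapes.

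Our results are asymptotic, and we have not studied the estimator numerically. Episodes become exponentially rare as the activity in a neighborhood grows. The estimator is therefore not suited to a network as dense as the Weibo sample, whose mean degree is about 55.

Three questions remain open: whether the bound in Theorem 4(a) is attainable with fixed $T$ and growing degrees, what the shortest sufficient window is, and whether a long but fixed window restores the rate $m^{-1/2}$ for influence.

## SUPPLEMENTARY MATERIAL

### A. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Condition on $\mathcal H_0$. Relative to independent unit-rate Poisson processes on $(0,T]$, the data have density proportional to

$$\prod_j\prod_{t\in N_j\cap(0,T]}\lambda_j(t)\ \cdot\ \exp\Big\{-\sum_j\int_0^T\lambda_j(t)\,dt\Big\}. \tag{5}$$

Partition $(0,T]$ into the slots, the gaps $(rL,rL+b]$ for $0\le r\le K$, and the remainder. The list of episodes is determined by the counts in these cells. Under the Poisson law, the $\tau_{ir}$ are therefore independent and uniform given $\mathcal S$. It remains to see how (5) depends on them.

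An event of node $i$ at a time in $(0,T-b]$ contributes exactly $\sum_jB_{ji}$ to the integral in the exponent, wherever it lies. So the exponential factor does not depend on any $\tau_{ir}$.

The events of episode $(i,r)$ affect only the intensities of $i$ and its followers, and only within $J_r^+$. The only events there are those of the episode itself. Conversely, the intensity at an event of the episode depends only on events of $\bar{\mathcal N}_i$ in $J_r^+$, which again are those of the episode. By periodicity, these $n$ intensities multiply to $\ell_{g_i}(\tau_{ir})$.

Thus (5) is an $\mathcal S$-measurable factor times $\prod_{(i,r)}\ell_{g_i}(\tau_{ir})$. Bayes' formula completes the proof. ∎

**Proof of Proposition 1.** A linear relation among the $Q_g$ gives one among the $\ell_g$, valid at all their common continuity points.

(a) For $b<s<t<\omega$ with $t-s<b$,

$$\ell_g(s,t)-\ell_g(s,t+\omega)=\mu_g(s)\beta_gf(t-s;\eta_g).$$

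These functions of $t$ are nonzero multiples of distinct exponentials, so they are linearly independent.

(b) Let $\ell_g^{(2)}$ be the two-event function on $(b,3\omega]$. Suppose $\ell^{(2)}_g$ and $\ell^{(2)}_{g'}$ are proportional. Fix $s$ near $b$, and let $t>s+b$ run through a full period. This gives $\mu_g=c'\mu_{g'}$ for some $c'>0$, and the constant of proportionality must be $c'^2$. Taking $t<s+b$ then gives $\beta_gf(\cdot;\eta_g)=c'\beta_{g'}f(\cdot;\eta_{g'})$. Assumption 3 forces $g=g'$.

Now place two events in each cell $(3\omega(r-1)+b,\,3\omega r]$, $1\le r<\bar G$. On such configurations, $\ell_g$ is the $(\bar G-1)$-fold tensor power of $\ell_g^{(2)}$. For each $g'\neq g$, choose a linear functional equal to 1 on $\ell_g^{(2)}$ and 0 on $\ell_{g'}^{(2)}$. In any remaining cells, use functionals equal to 1 on $\ell_g^{(2)}$. Their tensor product is 1 on $\ell_g$ and 0 on every other $\ell_{g'}$. ∎

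### B. Three Probabilistic Lemmas

By induction and Assumption 1, events of generation $r$ occur at any node at mean rate at most $Rc_B^r$. In particular, $E\lambda_i(t)\le R/(1-c_B)$.

**Lemma 1.** *For every $q\ge2$, $\sup_{i,s}E\,N_i(s,s+b]^q\le C_q$.*

*Proof.* Let $y=\sup_{i,s}\|N_i(s,s+b]\|_{L^q}$. For each $m$ this is finite, because subcritical family sizes have all moments. By (1) and Minkowski's inequality, $\|\int_s^{s+b}\lambda_i\|_{L^q}\le Rb+c_By$. The Burkholder–Davis–Gundy inequality gives $\|M_i(s,s+b]\|_{L^q}\le C_q'\sqrt y$. Hence $(1-c_B)y\le Rb+C_q'\sqrt y$. ∎

For light $i$, put $n_i(t)=1+\sum_{j\in\bar{\mathcal N}_i}N_j[t-b,t)$. This variable has uniformly bounded moments of all orders. The intensity $\lambda_i$, the functions $x_{i\sigma}$, and their first three derivatives on $\Theta$ are bounded by $Cn_i(t)$.

**Lemma 2.** *Let $V$ contain at most $C_0$ nodes, and let $0\le s<s'\le s+C_0$. Given $\mathcal H_s$, the density of the events of $V$ in $(s,s']$ is at least $ce^{-\Xi}$ at every configuration with at most $C_0$ events. Here $\Xi\ge0$ is $\mathcal H_s$-measurable and $E\Xi\le C$. Consequently, the unconditional density is at least $ce^{-C}$.*

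*Proof.* Fix a configuration $\chi$ on $V$. The likelihood factors of the other nodes form the density of a process in which $V$ is forced to fire exactly at $\chi$. Write $E^\chi$ for its expectation given $\mathcal H_s$. The required density is

$$E^\chi\Big[\prod_{(j,t)\in\chi}\lambda_j(t)\,\exp\Big\{-\sum_{j\in V}\int_s^{s'}\lambda_j\Big\}\Big]\ge R^{-C_0}\exp\Big\{-\sum_{j\in V}E^\chi\int_s^{s'}\lambda_j\Big\},$$

by Jensen's inequality. In the branching representation, the forced process is dominated by the original process together with one extra family for each event of $\chi$. Each extra family adds at most $1/(1-c_B)$ to any one expected integral. Take $\Xi=\sum_{j\in V}E[\int_s^{s'}\lambda_j\mid\mathcal H_s]$. The last claim is another application of Jensen's inequality. ∎

**Lemma 3.** *Let $F_i$ be a function of the events of a node set $V_i$ in a common interval of length at most $C_0$. Suppose each node belongs to at most $C_0$ of the sets $V_i$, and $EF_i^2\le C_0$. Then $E|m^{-1}\sum_i(F_i-EF_i)|\to0$, uniformly over such arrays.*

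*Proof.* By truncation, it suffices to treat bounded $F_i$. The families form a Poisson process. The Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) bounds the variance of a Poisson functional by the integral, against the intensity measure, of its mean squared change when one point is added.

Adding a family changes $\sum_iF_i$ by at most $C$ times the number of its events in the interval. That number is at most the family size, and its integral over the starting time is at most $C_0$ times the family size. Hence $\operatorname{Var}(\sum_iF_i)\le C\sum_js_j$, where $s_j$ is the second moment of the size of a family started at $j$.

Conditioning on the first generation gives $s_j=\kappa_j^2+\sum_lB_{lj}s_l$. Also $\sum_j\kappa_j\le m/(1-c_B)$. By Assumptions 1 and 5,

$$\sum_js_j\le\frac{\sum_j\kappa_j^2}{1-c_B}\le\frac{m\max_j\kappa_j}{(1-c_B)^2}=o(m^2).\qquad∎$$

In our applications $i$ is light. The set $V_i$ consists of $\bar{\mathcal N}_i$ and the neighbors of its light members, or is a union of such sets over $i'\sim i$. All these nodes have at most $D$ neighbors, so the overlap condition holds. We call such functions *local*.

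### C. Expansion of the Estimator

**Lemma 4.** *(a) For almost every $\zeta$, $P(\hat G=G)\to1$. After a relabeling, $\hat v_g=v_g+O_p(m^{-1/2})$ for fixed vectors with $v_g^\top q_{g'}=1(g=g')$.*

*(b) In the setting of Theorem 3, $\max_iP(i\text{ is not tagged})\to0$.*

*Proof.* (a) By Proposition 1, the Laplace transforms of the $Q_g$ are linearly independent analytic functions. A nonzero analytic function vanishes only on a null set. Thus, for almost every $\zeta$, the matrix $\Phi=(q_1,\dots,q_G)$ has rank $G$, and the positive numbers $\theta_g=\int e^{\zeta_1^\top\tau}dQ_g$ are distinct. Label the groups so that the $\theta_g$ decrease.

Each group contains at least $c_\pi m/D$ light nodes. By Lemma 2, each of them belongs to $\mathcal T$ with probability at least $c$. By Lemma 3, with probability tending to one, $\mathcal T$ contains at least $cm$ nodes of each group. Let $\Pi$ be the diagonal matrix of group proportions in $\mathcal T$. Theorem 1 and Chebyshev's inequality give

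$$\hat\Gamma_0=\Phi\Pi\Phi^\top+O_p(m^{-1/2}),\qquad\hat\Gamma_1=\Phi\Pi\operatorname{diag}(\theta)\Phi^\top+O_p(m^{-1/2}).$$

The $G$th singular value of $\Phi\Pi\Phi^\top$ is at least $c$. So $P(\hat G=G)\to1$, and

$$\hat\Gamma_1\hat\Gamma_0^+=\Phi\operatorname{diag}(\theta)\Phi^++O_p(m^{-1/2}).$$

Let $v_g^\top$ be the $g$th row of $\Phi^+$. The simple eigenvalue $\theta_g$ of the limit has projector $q_gv_g^\top$, whose first row is $v_g^\top$. Projectors of simple eigenvalues depend smoothly on the matrix, which proves (a).

(b) Consider the even slots among $6,\dots,K$, whose padded versions are disjoint. By Lemma 2, the probability that $i$ has an episode in slot $r$, given $\mathcal H_{(r-1)L}$, is at least $ce^{-\Xi_r}$. By convexity, these probabilities sum to at least $cKe^{-\bar\Xi}$, where the average $\bar\Xi$ has bounded mean. The number of episodes differs from their sum by a martingale with variance at most $K$. Since $k+\sqrt K=o(K)$, the claim follows. ∎

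Let $\mathcal S^*$ be $\mathcal S$ enlarged by the times of all episodes that are not eligible. Eligibility is $\mathcal S$-measurable, so Theorem 1 continues to hold for the eligible episodes given $\mathcal S^*$. The $\hat v_g$, the pilot estimates, the tagged set and all events after $KL$ are $\mathcal S^*$-measurable. Also, the weights $Z_{i\sigma}(t)$ are predictable for $t>t_0$.

Let $\Omega$ be the event that $\hat G=G$ and $\max_g|\hat v_g-v_g|\le C_1m^{-1/2}$. In the long design, also require $|\tilde\alpha_g-\alpha_g|$ and $\|\tilde\mu_g-\mu_g\|_{L^2[0,\omega]}$ to be below a sequence tending slowly to zero. The proof for the short design, which uses no pilot, justifies this requirement.

The event $\Omega$ belongs to both $\mathcal S^*$ and $\mathcal H_{t_0}$. Its limiting probability is arbitrarily close to one when $C_1$ is large. It therefore suffices to bound remainder terms on $\Omega$, and we omit the factor $1_\Omega$ from their expectations.

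On $\Omega$, the $z_j$ are bounded and conditionally independent across tagged nodes, with $E[z_j(g)\mid\mathcal S^*]=(\hat v_g^\top q_{g_j})^2$. Since $k=O(m)$,

$$\begin{aligned}g\ne g_j:&\quad E[z_j(g)\mid\mathcal S^*]=O(m^{-1}),&&E[z_j(g)^2\mid\mathcal S^*]=O(k^{-2}),\\ g=g_j:&\quad E[z_j(g)\mid\mathcal S^*]=1+O(m^{-1/2}),&&E[\{z_j(g)-1\}^2\mid\mathcal S^*]=O(k^{-1}).\end{aligned}\tag{6}$$

Fix $g$. Call $F$ *regular* if $F_{i\sigma}(t)$ is a deterministic function of $(i,\sigma,t)$ and of the events of $\bar{\mathcal N}_i$ in $[t-b,t)$, bounded by $Cn_i(t)^C$. For $g_i=g$, let $F_i$ be its value at the true labeling. Define

$$\bar{\mathbb A}[F](t)=\frac1m\sum_{i:g_i=g}E[Z_i^0(t)F_i(t)],$$

where $Z_i^0=Y_i$ in the short design and $Z_i^0=1/\lambda_i$ in the long design.

**Lemma 5.** *Let $F$ be regular.*

*(a) For every $q\geq1$, $T'^{-1}\int E|\mathbb A[F]-\bar{\mathbb A}[F]|^q\,dt\to0$. In the short design, the integrand tends to zero uniformly in $t$.*

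*(b) If $F$ vanishes at every true labeling, then $\sup_tE\,\mathbb A[F](t)^2\le C(m^{-2}+m^{-1}k^{-2})$.*

*Proof.* Given $\mathcal S^*$, collections of terms of $\mathbb A[F]$ that involve disjoint sets of nodes are independent. Each $i$ has at most $(D+1)^2$ indices $i'\sim i$. Write $\bar n=m^{-1}\sum_{i\text{ light}}n_i(t)^C$, which has bounded moments.

For (b), every wrong labeling contains a factor from the first line of (6), and its other factors are bounded. So $\mathbb A[F]$ has conditional mean $O(\bar n/m)$ and conditional variance $O(\bar n/(mk^2))$.

For (a), the conditional variance is $O(\bar n/m)$, and the conditional mean is

$$m^{-1}\sum_{i:g_i=g}Y_i\varpi_iF_i+O(\bar n\,m^{-1/2}).$$

In the long design, Lemma 4(b) lets us replace $Y_i$ by 1. The bound

$$|\varpi_i-1/\lambda_i|\le C\{|\tilde\mu_g-\mu_g|+|\tilde\alpha_g-\alpha_g|\,n_i\}$$

lets us replace $\varpi_i$ by $1/\lambda_i$ after averaging over time. Lemma 3 now gives convergence for $q=1$ in both designs. Bounded higher moments extend it to all $q$. ∎

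Put

$$\xi_{i\sigma}=x_{i\sigma}(\alpha)-x_{i\sigma}(\alpha_g),\qquad\Delta_{i\sigma}=\lambda_i-\mu_g-x_{i\sigma}(\alpha_g).$$

Both arrays are regular, and $\Delta$ vanishes at true labelings. Define

$$\mathcal K_g(\alpha)=\frac1{T'}\int\frac{\bar{\mathbb A}[1]\,\bar{\mathbb A}[\xi^2]-\bar{\mathbb A}[\xi]^2}{\bar{\mathbb A}[1]\vee\delta}\,dt,\qquad H_g=\tfrac12\nabla^2\mathcal K_g(\alpha_g).$$

**Lemma 6.** *We have $\inf_t\bar{\mathbb A}[1](t)\ge c$ and $\mathcal K_g(\alpha)\ge c|\alpha-\alpha_g|^2$ on $\Theta$. In particular, $cI\preceq H_g\preceq CI$.*

*Proof.* Take an edge $(i,j)$ of type $(g,g')$ from Assumption 4. Consider three patterns for $\bar{\mathcal N}_i$ in $[t-b,t)$: no event, a single event of $i$ at lag $u$, and a single event of $j$ at lag $u$.

In the short design, also require $i$ to have $n$ events in each of slots 1 and 2, and $j$ to have $n$ events in each of slots 3 and 4. Require that $\partial i\cup\partial j$ have no further events in $(0,t]$. Then both nodes are tagged and $Y_i(t)=1$. In the long design, $1/\lambda_i(t)\ge c$ on all three patterns.

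By Lemma 2, the first pattern has probability at least $c$, and the other two have density at least $c$ in $u\in(0,b)$. For each $g'$, at least $c_\pi m/D$ nodes $i$ have such an edge, and $w_{ij}\ge1/D$.

The first pattern gives $\bar{\mathbb A}[1(\xi=0)]\ge c$, and hence $\bar{\mathbb A}[1]\ge c$. By the Cauchy–Schwarz inequality, the numerator in $\mathcal K_g$ is at least $\bar{\mathbb A}[1(\xi=0)]\,\bar{\mathbb A}[\xi^2]$. Writing $\alpha=(\beta,\eta,\gamma,\phi_1,\dots,\phi_G)$, the other two patterns give

$$\bar{\mathbb A}[\xi^2]\ge c\|\beta f(\cdot;\eta)-\beta_gf(\cdot;\eta_g)\|_{L^2}^2+c\sum_{g'}\|\phi_{g'}f(\cdot;\gamma)-\phi_{gg'}f(\cdot;\gamma_g)\|_{L^2}^2 .$$

The right side vanishes only at $\alpha_g$, because $\int f=1$, $\beta_g>0$ and some $\phi_{gg'}>0$. Its Hessian there is positive definite, because $f$ and $\partial_\gamma f$ are linearly independent. Compactness of $\Theta$ gives the lower bound. The upper bound on $H_g$ follows from Lemma 1. ∎

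Substitute $dN_i=\{\mu_g+x_{i\sigma}(\alpha_g)+\Delta_{i\sigma}\}dt+dM_i$ into (2). The background cancels. Since $\mathbb A[F^\circ F']$ is symmetric in $F$ and $F'$,

$$\mathcal C_g(\alpha)-\mathcal C_g(\alpha_g)=\frac1{T'}\int\{\mathbb A[\xi^\circ\xi]-2\mathbb A[\xi^\circ\Delta]\}dt-\frac2{mT'}\int\sum_{i,\sigma}Z_{i\sigma}\xi^\circ_{i\sigma}\,dM_i .$$

By Lemma 5, the first integral term is $\mathcal K_g(\alpha)+o_p(1)$. The $M_i$ are orthogonal, so the last term has variance $O(1/(mT'))$. The same argument applies to the first two derivatives. The derivatives up to order three are $O_p(1)$ uniformly on $\Theta$ by Lemma 1, so these convergences are uniform.

Lemma 6 now gives $\hat\alpha_g\to\alpha_g$ in probability and $\hat H_g=H_g+o_p(1)$. Expanding the first-order condition yields

$$\hat\alpha_g-\alpha_g=\{H_g+o_p(1)\}^{-1}\frac{\mathcal U_g}{mT'},\qquad \mathcal U_g=\int\sum_{i,\sigma}Z_{i\sigma}(\psi\,\dot x_{i\sigma}-e)(dM_i+\Delta_{i\sigma}dt). \tag{7}$$

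Here $\dot x$ is evaluated at $\alpha_g$, and

$$\psi=\frac{\mathbb A[1]}{\mathbb A[1]\vee\delta},\qquad e=\frac{\mathbb A[\dot x]}{\mathbb A[1]\vee\delta}.$$

Define $\bar\psi$ and $\bar e$ in the same way from $\bar{\mathbb A}$. They are deterministic and bounded. By Lemma 5(a), the predictable process $\epsilon=|\psi-\bar\psi|+|e-\bar e|$ satisfies

$$T'^{-1}\int E\,\epsilon(t)^q\,dt\to0\quad\text{for every }q\geq1. \tag{8}$$

### D. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Part (a) is Lemma 4(a).

*Step 1: removing estimated quantities from the score.* Let $U_{i,g}$ be the contribution of node $i$ to $\mathcal U_g$, with $(\psi,e)$ replaced by $(\bar\psi,\bar e)$ and every $\hat v_{g'}$ replaced by $v_{g'}$. By (8), Lemma 1 and Hölder's inequality, these replacements change the martingale part of $\mathcal U_g$ by a term with variance $o(m)$.

In the drift part, the first replacement costs

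$$m\int\big\{(\psi-\bar\psi)\mathbb A[\dot x\Delta]-(e-\bar e)\mathbb A[\Delta]\big\}dt=o_p(\sqrt m),$$

by (8) and Lemma 5(b). The second replacement changes each weight by $O(m^{-1/2})$. For a wrong labeling, it changes the conditional mean by $O(m^{-1})$. Its total effect on the drift therefore has conditional mean and variance $O_p(1)$. Thus $\mathcal U_g=\sum_iU_{i,g}+o_p(\sqrt m)$.

*Step 2: normality.* Let $U_i$ stack the $U_{i,g}$. It is local and has bounded moments of all orders. With $v$ in place of $\hat v$, the signed memberships are exactly conditionally unbiased. So $U_i^0=E[U_i\mid\mathcal S^*]$ has blocks

$$U^0_{i,g}=1(g_i=g)\int Y_i(\bar\psi\,\dot x_i-\bar e)\,dM_i .$$

Let $V_1$ and $V_2$ be the covariance matrices of

$$X_1=(mT')^{-1/2}\sum_iU_i^0,\qquad X_2=(mT')^{-1/2}\sum_i(U_i-U_i^0).$$

Both are bounded. The matrix $V_1$ is block diagonal, and its $g$th block is at least $R^{-1}(\inf_t\bar\psi)H_g\succeq cI$. It suffices to argue along subsequences on which $V_1$ and $V_2$ converge.

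The vector $X_1$ is the terminal value of a martingale. Its predictable variation is an average of local functions, and so equals $V_1+o_p(1)$ by Lemma 3. The expected sum of the fourth powers of its jumps is $O(1/m)$. These two facts are the conditions of the martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1). Hence $X_1$ is asymptotically $N(0,V_1)$.

Given $\mathcal S^*$, the summands of $X_2$ are centered and have the bounded-degree dependency graph $\sim$. The conditional covariance of $X_2$ is again an average of local functions, and equals $V_2+o_p(1)$. For centered scalars $y_i$ with such a graph and $s^2=\operatorname{Var}\sum_iy_i$, the Wasserstein distance between $s^{-1}\sum_iy_i$ and $N(0,1)$ is at most

$$C\Big\{s^{-3}\sum_iE|y_i|^3+s^{-2}\Big(\sum_iEy_i^4\Big)^{1/2}\Big\}$$

(Ross, 2011, Section 3.2). Applied conditionally, this bound is $O_p(m^{-1/2})$ in every direction with positive limiting variance. In the other directions, $X_2$ is negligible. Hence

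$$E[\exp(\mathrm i\,y^\top X_2)\mid\mathcal S^*]-\exp(-y^\top V_2\,y/2)=o_p(1).$$

Since $X_1$ is $\mathcal S^*$-measurable, $X_1+X_2$ is asymptotically $N(0,V)$ with $V=V_1+V_2$. By (7), $\sqrt{mT'}(\hat\alpha-\alpha^0)$ is asymptotically $N(0,H^{-1}VH^{-1})$, where $H$ has diagonal blocks $H_g$.

*Step 3: the backgrounds.* Divide (3) by $m\rho$. The matrix of the linear system is $\rho^{-1}\int_{s-\rho}^{s+\rho}\mathbb A[1]\,p_tp_t^\top dt$. By Lemmas 5(a) and 6, it is at least $cI$ with probability tending to one.

Evaluate the equation at the Taylor coefficients of $\mu_g$ at $s$. The residual has four parts:

- the Taylor remainder, which is $O(\rho^\nu)$;
- the martingale term, which is $O_p((m\rho)^{-1/2})$;
- the term in $\Delta$, which is $O_p(m^{-1/2})$ by Lemma 5(b);
- the effect of $\hat\alpha_g-\alpha_g$, which is $O_p(m^{-1/2})$ by Step 2.

This proves (c). The probability bounds are uniform in $s$, and $\hat\mu_g$ is bounded. Fubini's theorem therefore gives $\|\hat\mu_g-\mu_g\|_{L^2[0,\omega]}=o_p(1)$.

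*Step 4: the variance estimator.* If $i\not\sim i'$, conditional independence and martingale orthogonality give $EU_iU_{i'}^\top=EU_i^0U_{i'}^{0\top}=0$. By Lemma 3,

$$(mT')^{-1}\sum_{i\sim i'}U_iU_{i'}^\top=V+o_p(1).$$

Let $n_i^*=1+\sum_{j\in\bar{\mathcal N}_i}N_j(0,T]$. Consistency of $\hat v$, $\hat\alpha$ and $\hat\mu$ gives

$$|\hat U_{i,g}-U_{i,g}|\le C(n_i^*)^C\Big\{o_p(1)+\int\epsilon\,(dN_i+dt)\Big\},$$

where the $o_p(1)$ term is common to all $i$. Since $\epsilon$ is predictable, (8) gives $E\int\epsilon^4dN_i=E\int\epsilon^4\lambda_i\,dt\to0$ uniformly in light $i$. Hölder's inequality then gives $m^{-1}\sum_i|\hat U_i-U_i|^2=o_p(1)$. Hence $\hat V=V+o_p(1)$, and (b) follows. ∎

**Proof of Theorem 3.** By Jensen's inequality, $\bar{\mathbb A}[1]\ge(c_\pi/D)(1-c_B)/R\ge\delta$. Thus $\bar\psi=1$ and

$$H_g=\frac1{mT'}\sum_{i:g_i=g}\int E\,\frac{(\dot x_i-\bar e)(\dot x_i-\bar e)^\top}{\lambda_i}\,dt .$$

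By Lemma 5(b), the drift part of $\mathcal U_g$ is $O_p(T+\sqrt m\,T/k)$. This is $o_p(\sqrt{mT})$, because $T=o(m)$ and $k\gg\sqrt T$.

Now consider the coefficient of $dM_i$ in (7). By (6), (8), Lemma 4(b) and consistency of the pilot, its difference from $1(g_i=g)(\dot x_i-\bar e)/\lambda_i$ tends to zero in every time-averaged moment, uniformly in $i$. Therefore

$$\mathcal U_g=\sum_{i:g_i=g}\int\frac{\dot x_i-\bar e}{\lambda_i}\,dM_i+o_p(\sqrt{mT}).$$

These martingales are orthogonal across groups. Applying Lemma 3 at each $t$ shows that their predictable variations, divided by $mT'$, equal $H_g+o_p(1)$. The fourth-moment condition on the jumps follows from Lemma 1. By the martingale central limit theorem and (7),

$$\sqrt{mT'}\,H^{1/2}(\hat\alpha-\alpha^0)\xrightarrow{d}N(0,I).$$

Since $T'/T\to1$, it remains to show that $H_g-\mathcal I_g\to0$. Up to $o(1)$, the quantity $y^\top H_gy$ is the infimum in (4) taken over all functions, and it is attained at $y^\top\bar e$.

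Couple the process with its periodic steady state by sharing all families started after time zero. An earlier family can reach time $t-b$ only in generation $t/b-1$ or later. So the two processes agree on $\bar{\mathcal N}_i\times[t-b,t)$ with probability $1-O(c_B^{t/b})$. By Lemma 1, $\bar e(t)$ differs from a bounded periodic function by an amount that tends to zero as $t\to\infty$, uniformly in $m$. The two infima therefore differ by $o(1)$. ∎

### E. Proof of Theorem 4

**(a)** Since $W$ is stochastic, $\Lambda\ge1$. Take $\beta_g=1/4$, distinct $\eta_g\in[1,2]$, $\gamma_g=1$, $\phi_{gg'}=\phi$ and $\mu_g\equiv3/4-\phi$. We compare $\phi^{(0)}=1/(4\Lambda)$ with $\phi^{(1)}=\phi^{(0)}+\varepsilon$, where $0<\varepsilon\le1/(4\Lambda)$. In both models $\|B\|_{\rm op}\le3/4$, so $\max_j\kappa_j\le4\sqrt m$.

Let the background of node $i$ be zero up to time $-b$, and equal to $1-\sum_j\int_0^{t+b}h_{ij}$ on $(-b,0]$. In each model, every mean intensity is then 1 after time $-b$, and every intensity is at least $1/4$. As functions of the history, the two intensities of node $i$ differ by $\varepsilon X_i(t)$, where

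$$X_i(t)=\sum_jw_{ij}\int_{(-b,t)}f(t-s;1)\{dN_j(s)-ds\}.$$

Under the first model, iterating (1) expresses $X_i$ as a sum of convolutions with the $dM_l$. By Young's inequality, the $l$th kernel has $L^2$ norm at most $\|f\|_{L^2}[W(I-B)^{-1}]_{il}$. In that model $\|B\|_{\rm op}\le1/2$, so

$$\sum_iEX_i(t)^2\le\|f\|_{L^2}^2\|W(I-B)^{-1}\|_F^2\le4\|f\|_{L^2}^2\sum_id_i^{-1}.$$

Use $u\log(u/u')-u+u'\le(u-u')^2/u'$. Even if $(-b,0]$ is also observed, the Kullback–Leibler divergence is at most

$$16\|f\|_{L^2}^2\,\varepsilon^2(T+b)\sum_id_i^{-1}.$$

Take $\varepsilon=2c\min\{1,(T\sum_id_i^{-1})^{-1/2}\}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. The two-point testing bound proves (a).

**(b)** Denote the groups by $\sigma=\pm1$. Give them a common constant background $\mu$, to be chosen below. Take $\beta=1/4$, distinct momentum decay rates, $\gamma=1$, and

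$$\phi_{\sigma\sigma'}=\tfrac34\big(\tfrac12+\tfrac\sigma4\big).$$

Let $\ell=\lfloor a\log m/(2\log4)\rfloor$. The network consists of $\lfloor m/(\ell+1)\rfloor$ disjoint paths with nodes $0,\dots,\ell$, in which node $l$ follows node $l-1$. The leftover nodes are isolated. They, and node 0 of each path, have label $+1$.

Define two priors on the memberships. Independently across paths, $(\sigma_1,\dots,\sigma_\ell)$ is uniform subject to $\prod_l\sigma_l=+1$ under the first prior, and subject to $\prod_l\sigma_l=-1$ under the second. Under either prior, Assumption 4 holds with $D=2$ and $c_\pi=1/8$, with probability tending to one. The other assumptions hold for all labelings, with suitable fixed constants.

*The influences differ.* Within a path, the only entry of $(I-B)^{-1}$ that involves all of $\sigma_1,\dots,\sigma_\ell$ is the $(\ell,0)$ entry. It equals

$$\tfrac43\prod_{l=1}^\ell\big(\tfrac12+\tfrac{\sigma_l}4\big),$$

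and its two prior means are $\frac43(2^{-\ell}\pm4^{-\ell})$. Every proper subset of the labels has the same law under both priors. So the prior means of $\bar\kappa$ differ by at least $c\,4^{-\ell}/\ell$, which is much larger than $m^{-a}$. The prior standard deviations are $O(\sqrt{\ell/m})=o(m^{-a})$.

*The data laws are close.* Given its labels, a path has density $p(N_0)\prod_lp_{\sigma_l}(N_l\mid N_{l-1})$. The two mixture densities are

$$p(N_0)\Big\{\prod_l\frac{p_++p_-}2\ \pm\ \prod_l\frac{p_+-p_-}2\Big\}.$$

If nodes $l-1$ and $l$ both have no events, then $p_+=p_-$ in the $l$th factor. The second product therefore vanishes unless at least $\ell/2$ nodes are active. Since $|p_+-p_-|\le p_++p_-$, the total variation distance for one path is at most the largest probability, over labelings, of that event.

A family reaches $r$ further nodes by time $T$ only if it has an event of generation $r$ by then. The expected number of such events is at most $(CT)^r/r!$. Hence, for every $\theta>0$, the number of nodes that a family touches has an exponential moment of order $\theta$ bounded by some $C_\theta$. This constant does not depend on $\mu$, $\ell$ or the labels. The Poisson structure of the families gives

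$$P(\text{at least }\ell/2\text{ nodes are active})\le\exp\{(\ell+1)\mu TC_\theta-\theta\ell/2\}.$$

Choose $\theta$ large, depending on $a$, and then set $\mu=1/(TC_\theta)$. The bound is $o(1/m)$. Summing over paths, the two mixtures for the whole network are at total variation distance $o(1)$.

An estimate within $m^{-a}$ of $\bar\kappa$ would identify the prior, except on an event of probability $o(1)$. Its two error probabilities must therefore sum to at least $1-o(1)$, which proves (b). ∎
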